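# On the Computational Limits of Regularization with Label Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A label constraint can regularize a classifier through unlabeled data. Wang et al. (2023) showed that this replaces the complexity of the model by that of its low-violation part. We prove that, in the worst case, efficient algorithms retain at most a constant factor of this gain. The setting is their own example: logistic regression with a constraint that forbids one label. We construct distributions on which regularization has no bias and reaches excess cross-entropy $O(1/m)$ from $m$ labels. Under the Exponential Time Hypothesis (ETH), every learner whose time is subexponential in the dimension still incurs $\Omega(1/\sqrt m)$, even if it knows the marginal and may output any predictor. Training with constrained inference matches this bound without unlabeled data. Under Gap-ETH, a separation appears already at constant regularization weights.

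## 1. Introduction

A learner often knows in advance that some outputs are impossible. A tagger, for instance, may be told that one of its tags never occurs in the target domain. It can penalize the probability of that tag on unlabeled text, which is *regularization with constraints* (Ganchev et al., 2010; Xu et al., 2018). It can also delete the tag and renormalize, which is *constrained inference* (Roth & Yih, 2004).

Wang et al. (2023) compare the two. In their analysis, only regularization lowers the Rademacher complexity. They illustrate this with a small improvement for logistic regression, and they propose to train with a cross-entropy surrogate that they describe as convex. This leaves two questions. How large can the gain be? How much of it can an efficient algorithm obtain?

We answer both for three-class logistic regression with weight norm at most $B$. Section 3 gives distributions on which regularization removes the dependence on $B$ altogether. Section 4 shows that efficient learners need $\Omega(B^2/\varepsilon^2)$ labels for excess risk $\varepsilon$ on such distributions. Section 5 observes that this many labels suffice without any unlabeled data. The main results are as follows.

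1. We construct instances on which regularization is unbiased, shrinks the complexity at the fastest possible order, and improves the learning rate (Propositions 3.3 and 3.4, Theorem 3.5).
2. We prove a lower bound on these instances for every subexponential-time learner (Theorem 4.2). In particular, the surrogate problem is nonconvex and exponentially hard to approximate (Corollary 4.3).
3. We show that the bound is tight in both $B$ and $\varepsilon$. For cross-entropy, training with constrained inference is thus optimal among efficient methods (Proposition 5.1, Corollary 5.2).

The appendix contains complete proofs.

## 2. Preliminaries

**Model.** Instances satisfy $\|x\|\le1$, the labels are $\{+1,-1,0\}$, and the constraint is $C(x)\equiv\{+1,-1\}$. The label $0$ never occurs, so the constraint is noise-free. The scoring class is
$$\mathcal F=\{W=(w_{+1},w_{-1},w_0):\|W\|\le B\},$$
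with the Frobenius norm. The model $W$ predicts $P_W(y|x)\propto e^{\langle w_y,x\rangle}$. Strictly constrained inference, written $W^\infty$, conditions this prediction on $y\ne0$.

**Risk and violation.** For a probabilistic predictor $h$, the $\ell^1$ risk is $R(h)=\mathbb E[1-h(y|x)]$ and the violation is $V(h)=\mathbb E[h(0|x)]$. Their cross-entropy versions are $R_{\rm ce}(h)=-\mathbb E\log h(y|x)$ and $V_{\rm ce}(h)=-\mathbb E\log(1-h(0|x))$. Any learner can delete the label $0$, so we compare with the best constrained model:
$$\mathcal E(h)=R(h)-\min_{W\in\mathcal F}R(W^\infty),\qquad \mathcal E_{\rm ce}(h)=R_{\rm ce}(h)-\min_{W\in\mathcal F}R_{\rm ce}(W^\infty).$$

**Regularization.** Given $m$ labeled and $m_U$ unlabeled examples, the *empirical risk and violation minimizer* (ERVM) minimizes $\hat R+\rho\hat V$ over $\mathcal F$. The *surrogate problem* is to minimize $\hat R_{\rm ce}+\rho\hat V_{\rm ce}$.

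**Rademacher complexity.** Let $u=\min_{\mathcal F}V$ and $\mathcal F_t=\{W\in\mathcal F:V(W)\le t\}$. With independent random signs $\epsilon_{i,y}$, put
$$\mathfrak R_m(\mathcal G)=\frac1m\mathbb E\sup_{W\in\mathcal G}\sum_{i\le m}\sum_y\epsilon_{i,y}\langle w_y,x_i\rangle .$$
Always $\mathfrak R_m(\mathcal F)\le B\sqrt{3/m}$. Let $W_0$ minimize $R$. With unlimited unlabeled data and fixed confidence, the error bound of Wang et al. (2023, Section 3.3) for ERVM reads
$$R(\hat W)-R(W_0)\le\rho\,(V(W_0)-u)+\mathfrak R_m(\mathcal F_{u+1/\rho})+O(1/\sqrt m).\tag{1}$$

**Hardness assumptions.** Consider 3-CNF formulas in $n$ variables, with three literals per clause (repeats allowed) and at most $D$ occurrences of each variable. The *gap-$\gamma$ problem* is to distinguish satisfiable formulas from those in which every assignment falsifies at least $\gamma$ clauses.

Randomized ETH states that, for some $D$ and $\delta_0>0$, no randomized algorithm solves the gap-$1$ problem in time $O(2^{\delta_0n})$. Gap-ETH states the same for $\gamma=\lceil\gamma_0n\rceil$ with some $\gamma_0\in(0,1)$ (Dinur, 2016; Manurangsi & Raghavendra, 2017). Bounding the occurrences loses no generality (Impagliazzo et al., 2001; Papadimitriou & Yannakakis, 1991).

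## 3. Statistical Gain of Regularization

On a symmetric marginal, a linear model cannot lower the score of the forbidden label everywhere. It can reduce its violation only by being confident about the allowed labels. We choose the marginal so that there is essentially one way to do this within the norm budget, up to sign.

### 3.1 Instances from Stable Subspaces

**Definition 3.1 (Stable pair).** Let $\mathcal U\subseteq\mathbb R^N$ be a subspace containing $z\in\{\pm1\}^N$, and let $K\ge1$. The pair $(\mathcal U,z)$ is *$K$-stable* if
$$\min(\|a-z\|,\|a+z\|)\le K\operatorname{dist}(a,\{\pm1\}^N)\qquad\text{for all }a\in\mathcal U.$$

**Definition 3.2 (Instance).** Fix a $K$-stable pair, a score scale $\lambda>0$, and a label bias $\beta\in(0,1]$. Let $\Pi$ be the orthogonal projection onto $\mathcal U$ and put $x_k=\Pi e_k$. Draw $x=sx_k$ with $k\in[N]$ and $s\in\{\pm1\}$ uniform. Draw $y\in\{\pm1\}$ with
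$$\mathbb E[y|x]=\beta\langle z,x\rangle=\beta sz_k .$$
Set $B=\lambda\sqrt{2N}$ and $W^\star=(\lambda z,-\lambda z,0)$.

For $\beta=1$ the labels are deterministic, as Wang et al. assume. For $\beta<1$ they are random within the allowed set. For $\beta=\tanh\lambda$, their conditional law is $(W^\star)^\infty$.

Throughout this section, $\lambda\le\Lambda$ for a fixed $\Lambda\ge1$, and $\lesssim$ hides factors that depend only on $\Lambda$. We write
$$A=K^2B^2/\lambda^4.$$

**Proposition 3.3 (No bias and small complexity).**

(a) $W^\star$ minimizes $V(W)$, $R(W)$ and $R(W^\infty)$ over $\mathcal F$, and $\mathcal E(W^\infty)\lesssim R(W)-R(W^\star)$. If $\beta=\tanh\lambda$, the same holds for the cross-entropy versions.

(b) Every $W\in\mathcal F$ satisfies $\min_\pm\|W\pm W^\star\|^2\lesssim A\,(V(W)-u)$. Consequently,
$$\mathfrak R_m(\mathcal F_{u+t})\lesssim\frac{1+\sqrt{At}}{\sqrt m}.$$

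The bias term in (1) therefore vanishes for every $\rho$. For constant $K$ and $\lambda$, the remaining terms are $O((1+B/\sqrt\rho)/\sqrt m)$. The next result shows that linear models with bounded scores cannot shrink faster.

**Proposition 3.4 (Limit of the shrinkage).** Consider the ball of linear models for any finite label set, constraint and marginal. Suppose $\mathbb E\|Wx\|^2\le S^2$ for all $W\in\mathcal F$. For $0\le t\le(S+S^2)/2$,
$$\mathfrak R_m(\mathcal F_{u+t})\ge\sqrt{\frac{t}{S+S^2}}\left(\mathfrak R_m(\mathcal F)-\frac S{\sqrt m}\right).$$

Our instances satisfy the hypothesis with $S=\sqrt2\lambda$.

### 3.2 Error Bounds

A direct analysis sharpens (1) on these instances and also covers the surrogate.

**Theorem 3.5 (Risk of regularization).** Let $\rho>0$ and $m_U\ge\rho^2m$. If $\hat W$ minimizes the ERVM objective to within an additive $\eta$, then
$$\mathbb E\,\mathcal E(\hat W^\infty)\lesssim\frac1{\sqrt m}+\frac A{\rho m}+\eta.$$
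If $\beta=\tanh\lambda$ and $\hat W$ solves the surrogate problem to within $\eta$, then
$$\mathbb E\,\mathcal E_{\rm ce}(\hat W^\infty)\lesssim\frac1m+\frac A{\rho m}+\eta.$$

Once $\rho\ge A$, neither bound depends on $B$ or $N$. The labels serve only to choose between $W^\star$ and $-W^\star$.

## 4. Computational Cost of Regularization

### 4.1 Hard Stable Subspaces

We first encode satisfiability in a stable pair. A unique solution would not be enough for constant $\rho$, because the regularizer also admits approximate solutions.

**Lemma 4.1 (Stable isolation).** Fix $D$ and $\nu>0$. There is a randomized polynomial-time algorithm that maps a formula and an integer $1\le\gamma\le n$ to a rational subspace $\mathcal U\subseteq\mathbb R^N$, where $n\le N\le2(1+D)n+O(1)$. If the formula is satisfiable and $n$ is large, then with probability $\Omega(2^{-\nu n}/n)$ there is a $z$ such that:

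- $(\mathcal U,z)$ is $O(n/\gamma)$-stable;
- the first $n$ signs of $z$ encode an assignment that falsifies fewer than $\gamma$ clauses.

The implied constants depend only on $D$ and $\nu$.

The proof uses random weights, as in the isolation lemma of Mulmuley et al. (1987), here to bound the VC dimension of the set of near-optimal assignments. Sparse random checks in the style of Gallager (1962) and Sipser & Spielman (1996) then separate the optimum from the rest of that set.

### 4.2 A Lower Bound for All Learners

A *learner* is a randomized algorithm that receives $\Pi$ and draws labeled examples. It thus knows the marginal and can generate its own unlabeled data. It also receives an advice string, which may depend on the whole instance and can hold $B$, $\beta$ or tuned hyperparameters. It outputs an arbitrary predictor $h$, evaluated on the $2N$ points $\pm x_k$.

**Theorem 4.2 (Efficient learners lose the gain).** Assume Gap-ETH. There are constants $K\ge1$ and $c\in(0,1/2)$ with the following property. For every learner and infinitely many $N$, there is a $K$-stable pair in $\mathbb R^N$, with $\Pi$ of polynomial bit length, that is hard for all $\lambda$, all $\beta$ and all advice strings of length $\lfloor cN\rfloor$.

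Namely, with probability at least $1-2^{-cN}$, the learner takes more than $2^{cN}$ steps, or draws more than $cN/\beta^2$ labeled examples, or outputs an $h$ satisfying all of the following, where $\lambda_0=\log(8/c)$:

(a) $\mathcal E_{\rm ce}(h)\ge c\beta^2/2$, if $\beta=\tanh\lambda$;

(b) $\mathcal E(h)\ge c\beta/4$, if $\lambda\ge\lambda_0$;

(c) $R(h)\ge R(W_0)+c/4$, if $\lambda\ge\lambda_0$ and $\beta=1$.

Under ETH, the same holds with $K=O(N)$.

*Proof sketch.* A good predictor reveals most of $z$, and a search over a small Hamming ball recovers the rest. The reduction cannot generate true labels, so it supplies fair coins. A second-moment bound shows that the learner still succeeds with probability $2^{-O(cN)}$. Repeating the experiment solves the gap problem too quickly.

**Consequence for the error bound.** Part (c) uses the deterministic labels, the loss and the comparator of Wang et al. For a fixed large $\lambda$, both $R(W_0)$ and $u$ are at most $2e^{-\lambda}$. Bound (1) gives any small constant excess risk from $O(1+B^2/\rho)$ labels. An efficient learner needs $\Omega(B^2)$. So the gap is of order $\rho$ or more for every $\rho$ between a constant and $B^2$.

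**Corollary 4.3 (Hardness of the surrogate).** Under Gap-ETH, there are constants $\rho_0,\eta>0$ such that, for every fixed $\rho\ge\rho_0$, solving the surrogate problem to within $\eta$ requires time $2^{\Omega(B^2)}$. This holds with $O(B^2)$ examples in dimension $O(B^2)$.

The failure of convexity is visible directly: on every unlabeled sample,
$$\hat V_{\rm ce}(W^\star)=\hat V_{\rm ce}(-W^\star)<\hat V_{\rm ce}(0).$$
Three labels are needed. With two labels, each term of $\hat V_{\rm ce}$ is zero or an ordinary cross-entropy, and the surrogate is convex.

**Comparison with earlier results.** The closest work is that of Blanc et al. (2025). Under ETH, they build from SAT a class of VC dimension one for which efficient improper learning needs $\Theta(n)$ examples. The idea of running a learner on guessed labels is theirs, and they ask whether it extends to other classes and settings.

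Theorem 4.2 obtains such a tradeoff for ordinary logistic regression, with the formula hidden in the marginal. It is also tight in the accuracy. For $B=1$ it handles $\Theta(N^2)$ labels against time $2^{\Theta(N)}$, far more labels than could be guessed.

## 5. Regularization versus Constrained Inference

The lower bound is met by standard methods that ignore the unlabeled data.

**Proposition 5.1 (Efficient upper bounds).**

(a) On every distribution that satisfies the constraint, projected stochastic gradient descent on $W\mapsto R_{\rm ce}(W^\infty)$ achieves $\mathbb E\,\mathcal E_{\rm ce}\le B\sqrt{2/m}$.

(b) On the instances of Definition 3.2, a rescaled average of the vectors $y_ix_i$ achieves $\mathbb E\,\mathcal E\le(1+\lambda)B/\sqrt m$.

Part (a) is the *on-training* approach of Wang et al. Combining it with Theorems 3.5 and 4.2 gives the following label complexities under ETH. Here $\rho=A$, the target $\varepsilon$ is below a small constant, and $1/\varepsilon\le\mathrm{poly}(N)$.

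| Loss | Instances | Regularization | Time-limited learners | Time limit |
|---|---|---|---|---|
| Cross-entropy | $\beta=\tanh\lambda\asymp\sqrt\varepsilon$ | $O(1/\varepsilon)$ | $\Theta(B^2/\varepsilon^2)$ | $2^{o(B^2/\varepsilon)}$ |
| $\ell^1$ | $\lambda=\lambda_0,\ \beta\asymp\varepsilon$ | $O(1/\varepsilon^2)$ | $\Theta(B^2/\varepsilon^2)$ | $2^{o(B^2)}$ |

The exponents in the time limits have the right order, since exhaustive search finds $\pm z$ in time $2^N\mathrm{poly}(N)$.

The example of Wang et al. has $B=1$. There the separation changes the exponent of the rate.

**Corollary 5.2 (A gap in the rate).** Assume ETH and let $B=1$. There is a family of instances, indexed by the number of labels $m$, on which:

- the exact surrogate minimizer, with $\rho,m_U=\mathrm{poly}(m)$, has expected excess cross-entropy $O(1/m)$;
- on-training constrained inference has $O(1/\sqrt m)$;
- every learner running in time $2^{o(\sqrt m)}$ has $\Omega(1/\sqrt m)$ on some instance, for infinitely many $m$.

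## 6. Related Works

**Learning with constraints.** Balcan & Blum (2010) and Tulabandhula & Rudin (2014) bound the complexity of classes restricted through unlabeled data. Van Krieken et al. (2024) show that the semantic loss is generally nonconvex for factorized predictors. Kim (2026) studies the width, depth and data benefits of training with constrained inference. These works do not give label lower bounds for arbitrary efficient learners.

**Semi-supervised learning.** Göpfert et al. (2019) study when unlabeled data improve the learning rate, without limits on computation. Azar & Nadler (2024) prove low-degree lower bounds for sparse Gaussian classification, and Dughmi & Pour (2026) prove lower bounds for learners that access a class through an ERM oracle. Our bound uses a worst-case assumption and does not restrict the form of the algorithm.

**Computational-statistical tradeoffs.** Before Blanc et al. (2025), such tradeoffs relied on cryptographic or average-case assumptions (Decatur et al., 2000; Daniely et al., 2013). On our instances the violation behaves like an unsupervised margin objective. Karnin et al. (2012) prove hardness of finding an unsupervised maximum-margin hyperplane, and Davis et al. (2021) relate clustering to finding a sign vector near a subspace.

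## 7. Conclusion and Future Works

A constraint that forbids a single label can remove the norm from the sample complexity of logistic regression and improve its rate. Under ETH, no efficient learner guarantees more than a constant factor of this gain, even when the constraint is noise-free and introduces no bias.

The lower bound is a worst-case statement over marginals, and its tight dependence on $\varepsilon$ uses random labels. It remains open which natural conditions on the marginal make the gain tractable, and whether ETH alone gives the result for constant $K$.

# Appendix

## A. Proofs from Section 3

Write $\operatorname{avg}$ for the average over $k\in[N]$. For $W\in\mathcal F$, put
$$a=\tfrac12\Pi(w_{+1}-w_{-1}),\qquad b_k=\langle w_0-\tfrac12(w_{+1}+w_{-1}),x_k\rangle,\qquad t_k=z_ka_k.$$
Up to a common shift, the scores at $sx_k$ are $(sa_k,-sa_k,sb_k)$. Since $\|a\|^2\le B^2/2$, we have $\operatorname{avg}t_k^2\le\lambda^2$.

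Define $\theta\in[0,2]$ by $\operatorname{avg}t_k=\lambda(1-\theta)$. Then $\langle W,W^\star\rangle=B^2(1-\theta)$. Let $\sigma=1$ if $\theta\le1$, and $\sigma=-1$ otherwise.

### A.1 Proof of Proposition 3.3

*Step 1. A scalar inequality.* Define
$$\phi(t)=\frac1{1+2\cosh t},\qquad\chi(t)=\frac{\sinh t}{1+2\cosh t},\qquad g(q)=\phi(\sqrt q).$$
The derivative $\chi'(t)=(2+\cosh t)/(1+2\cosh t)^2$ is positive and decreases on $[0,\infty)$. So $\chi$ is increasing, and concave on $[0,\infty)$.

We have $-g'(q)=g(q)\cdot\chi(\sqrt q)/\sqrt q$. Both factors are smooth and positive on $[0,\infty)$. The first has a negative derivative, and the second is nonincreasing by concavity. Hence $g'<0$ and $g''>0$ on $[0,\infty)$.

Let $\kappa=\frac12\min_{[0,2\Lambda^2]}g''$, and let $d(q)=g(q)-g(\lambda^2)-g'(\lambda^2)(q-\lambda^2)$. For $q\le2\Lambda^2$ we have $d(q)\ge\kappa(q-\lambda^2)^2$. For $q>2\Lambda^2$, convexity and $d(\lambda^2)=0$ give
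$$d(q)\ge\frac{q-\lambda^2}{2\Lambda^2-\lambda^2}\,d(2\Lambda^2)\ge\kappa\lambda^2(q-\lambda^2).$$
In both cases $d(q)\ge\kappa\lambda^2(\sqrt q-\lambda)^2$. Thus, for all real $t$,
$$\phi(t)-\phi(\lambda)\ge|g'(\lambda^2)|(\lambda^2-t^2)+\kappa\lambda^2(|t|-\lambda)^2.\tag{2}$$

*Step 2. The violation.* With $c_k=2\cosh a_k$, the mean violation at the two points $\pm x_k$ is
$$v_k=\frac12-\frac{c_k^2-1}{2(1+c_k^2+2c_k\cosh b_k)}\ge\frac1{1+c_k}=\phi(t_k).$$
Also $V(W^\star)=\phi(\lambda)$. Average (2) over $k$ and apply stability to $a/\lambda\in\mathcal U$. With $\kappa'=\min(\kappa,|g'(\Lambda^2)|/\Lambda^2)$, this gives
$$\begin{aligned}V(W)-\phi(\lambda)&\ge\operatorname{avg}\phi(t_k)-\phi(\lambda)\\&\ge\frac{\kappa'\lambda^2}{K^2}\left(\lambda^2-\frac{\|a\|^2}N+\frac{\|a-\sigma\lambda z\|^2}N\right)=\frac{2\kappa'\lambda^4}{K^2}(1-|1-\theta|).\end{aligned}\tag{3}$$
So $u=\phi(\lambda)$. Since $\|W-\sigma W^\star\|^2\le2B^2(1-|1-\theta|)$, we obtain
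$$\|W-\sigma W^\star\|^2\le(A/\kappa')(V(W)-u).\tag{4}$$

*Step 3. The $\ell^1$ risk.* Averaging over $s$ and $y$ gives
$$1-R(W)=\operatorname{avg}\left[(1-v_k)\frac{1+\beta\tanh t_k}2\right]\le\operatorname{avg}\left[\frac{1-\phi(t_k)}2+\beta\chi(t_k)\right],$$
with equality at $W^\star$. Moreover,
$$\operatorname{avg}\max(t_k,0)=\tfrac12\operatorname{avg}(|t_k|+t_k)\le\lambda(1-\theta/2).$$
By (3), Jensen's inequality and the concavity of $\chi$,
$$R(W)-R(W^\star)\ge\beta\big[\chi(\lambda)-\chi(\lambda(1-\theta/2))\big]\ge\tfrac12\chi'(\Lambda)\,\beta\lambda\theta.\tag{5}$$

Next, $R(W^\infty)=\frac12-\frac\beta2\operatorname{avg}\tanh t_k$. This is minimized by $W^\star$, because $\operatorname{avg}\tanh t_k\le\tanh(\operatorname{avg}|t_k|)\le\tanh\lambda$. Expand $\tanh$ at $\lambda$, using $0\le\tanh'\le1$, $|\tanh''|\le1$ and $\operatorname{avg}(t_k-\lambda)^2\le2\lambda^2\theta$. The result is
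$$\mathcal E(W^\infty)\le\tfrac12(1+\lambda)\,\beta\lambda\theta.\tag{6}$$
Together, (5) and (6) prove (a) for the $\ell^1$ loss.

*Step 4. Cross-entropy.* Jensen's inequality gives $V_{\rm ce}(W)\ge-\log(1-V(W))$, with equality at $W^\star$. Hence
$$V_{\rm ce}(W)-V_{\rm ce}(W^\star)\ge V(W)-u\ge0.\tag{7}$$
If $\beta=\tanh\lambda$, then $(W^\star)^\infty$ is the true conditional law, so it minimizes $R_{\rm ce}$ over all predictors. Factoring $P_W(y|x)$ gives $R_{\rm ce}(W)=R_{\rm ce}(W^\infty)+V_{\rm ce}(W)$, an identity from Wang et al. (2023). Therefore
$$R_{\rm ce}(W)-R_{\rm ce}(W^\star)\ge\mathcal E_{\rm ce}(W^\infty)\ge0.$$

*Step 5. Complexity.* Let $\Xi$ be the matrix with rows $\sum_i\epsilon_{i,y}x_i$. Then $\mathbb E\|\Xi\|^2\le3m$ and $\mathbb E\langle W^\star,\Xi\rangle^2=2\lambda^2m$. By (4), every $W\in\mathcal F_{u+t}$ satisfies
$$\langle W,\Xi\rangle\le|\langle W^\star,\Xi\rangle|+\sqrt{At/\kappa'}\,\|\Xi\|.$$
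Taking expectations completes (b). ∎

### A.2 Proof of Proposition 3.4

Let $W_1$ minimize $V$, and choose $W_2$ of norm $B$ whose span contains $W_1$. For $W\in\mathcal F$ orthogonal to $W_2$, set $W(\tau)=\cos\tau\,W_1+\sin\tau\,W$. This curve and its first two derivatives lie in $\mathcal F$ for every real $\tau$. Thus $V(W(\tau))$ is minimal at $\tau=0$, and its derivative vanishes there.

Let $I$ be the indicator of the forbidden labels. In a score direction $\xi$, the first two derivatives of the pointwise violation are $\operatorname{Cov}(I,\xi)$ and $\mathbb E[(I-\mathbb EI)(\xi-\mathbb E\xi)^2]$, computed under the softmax. Their absolute values are at most $\|\xi\|$ and $\|\xi\|^2$. Hence
$$V(W(\tau))\le u+(S+S^2)\tau^2/2.$$

Take $\tau=\sqrt{2t/(S+S^2)}\le1$, so that $W(\tau)\in\mathcal F_{u+t}$. Let $\Xi^\perp$ be the component of $\Xi$ orthogonal to $W_2$. Since $\mathbb E\langle W_1,\Xi\rangle=0$, maximizing over $W$ gives
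$$m\,\mathfrak R_m(\mathcal F_{u+t})\ge\sin\tau\cdot B\,\mathbb E\|\Xi^\perp\|.$$
Finally, $\sin\tau\ge\tau/\sqrt2$, and
$$B\,\mathbb E\|\Xi^\perp\|\ge B\,\mathbb E\|\Xi\|-\mathbb E|\langle W_2,\Xi\rangle|\ge m\,\mathfrak R_m(\mathcal F)-S\sqrt m.\qquad∎$$

### A.3 Proof of Theorem 3.5

For either loss, let $J$ be the population objective, $\hat J$ its empirical version, and $Z=J-\hat J$. Put $\Delta=J(\hat W)-J(W^\star)$. By Proposition 3.3(a), it suffices to bound $\mathbb E\Delta$. That proposition and (7) also give $\Delta\ge\rho(V(\hat W)-u)$.

*Step 1. The deviation $Z$ is Lipschitz.* The gradient of either cross-entropy function in the scores is a difference of two probability vectors. So both are $\sqrt2$-Lipschitz. The $\ell^1$ versions are obtained by composing with $r\mapsto1-e^{-r}$ on $[0,\infty)$, so they are $\sqrt2$-Lipschitz too.

Let $\pi$ be the law of $(k,s,y)$. Let $\hat\pi_L,\hat\pi_U$ be its empirical versions for the two samples, where the unlabeled sample carries hidden labels. There are four cells for each $k$, and $\sum_k\|(W-W')x_k\|^2\le\|W-W'\|^2$. By Cauchy–Schwarz, $Z$ is Lipschitz with constant
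$$L=\sqrt8\,(\|\pi-\hat\pi_L\|+\rho\|\pi-\hat\pi_U\|).$$
Its second moment satisfies $\mathbb EL^2\le16(1/m+\rho^2/m_U)\le32/m$.

*Step 2. The sign.* Put $\zeta=|Z(-W^\star)-Z(W^\star)|$. The two models have the same violation at every point. Their losses differ by $2\chi(\lambda)y\langle z,x\rangle$ for $\ell^1$, and by $2\lambda y\langle z,x\rangle$ for cross-entropy. In both cases $\mathbb E\zeta^2\le4\lambda^2/m$.

*Step 3. Combining the bounds.* Let $\sigma$ be the sign associated with $\hat W$. Approximate optimality gives $\Delta\le Z(\hat W)-Z(W^\star)+\eta$. By (4),
$$\Delta\le L\sqrt{\frac{A\Delta}{\kappa'\rho}}+\zeta\mathbf 1\{\sigma=-1\}+\eta\le\frac\Delta4+\frac{AL^2}{\kappa'\rho}+\zeta\mathbf 1\{\sigma=-1\}+\eta.$$
Taking expectations proves the first claim.

For cross-entropy, $\sigma=-1$ means $\operatorname{avg}t_k<0$. In that case
$$\Delta\ge\mathcal E_{\rm ce}(\hat W^\infty)=\operatorname{avg}[\log\cosh t_k-\beta t_k]+\beta\lambda-\log\cosh\lambda\ge\int_0^\lambda t\tanh'(t)\,dt\ge\frac{\beta^2}2.$$
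Hence $\zeta\mathbf 1\{\sigma=-1\}\le\zeta\sqrt{2\Delta}/\beta\le\Delta/4+2\zeta^2/\beta^2$. Since $\lambda/\tanh\lambda\lesssim1$, the second claim follows. ∎

## B. Proofs from Section 4

### B.1 Two Combinatorial Lemmas

**Lemma B.1 (Few near-minimizers).** Let $F:\{0,1\}^n\to\mathbb R$, and let $d\in[n]$ and $M\ge64en/d$ be integers. Draw $\omega$ uniformly from $\{0,\dots,M-1\}^n$ and put $\Phi(\xi)=F(\xi)+\langle\omega,\xi\rangle$. With probability at least $3/4$, the set $\mathcal N=\{\xi:\Phi(\xi)\le\min\Phi+d\}$ has at most $(en/d)^d$ elements.

*Proof.* Fix a set $I$ of $d$ coordinates, and fix the weights outside $I$. Minimizing $\Phi$ over the coordinates outside $I$ leaves a function $F_I(\xi_I)+\langle\omega_I,\xi_I\rangle$, where $F_I$ does not depend on $\omega_I$. If $\mathcal N$ shatters $I$, this function has oscillation (maximum minus minimum) at most $d$.

If $\omega_I$ and $\omega_I'$ both have this property, subtracting the two functions gives $\|\omega_I-\omega_I'\|_1\le2d$. So at most $2^d\binom{3d}d\le16^d$ choices of $\omega_I$ have it. The probability that some $I$ is shattered is therefore at most $(en/d)^d(16/M)^d\le4^{-d}$. If none is shattered, the Sauer–Shelah lemma gives the size bound. ∎

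For the second lemma, fix an integer $b$ dividing $n$, and put $\alpha=2^{-15}b^{-2}$. Draw eight independent uniform partitions of $[n]$ into blocks of size $b$. Draw $T\subseteq[n]$ by including each element independently with probability $1/b$. Let the rows of $G$ be the indicators of all blocks and the vectors $e_i$ for $i\in T$. Its operator norm satisfies $\|G\|^2\le8b+1\le9b$.

**Lemma B.2 (Sparse checks).** Fix $\mathcal D\subseteq\{0,\pm1\}^n$ with $|\mathcal D|\le e^{\alpha n/(16b)}$. For large $n$, with probability at least $1/2$, we have $|T|\le2n/b$ and $\|Gv\|^2\ge\|v\|^2/(2b)$ for all $v\in\mathcal D$.

*Proof.* First consider a support of size $1\le s\le\alpha n$. Place its elements into a random partition one at a time. Each lands in an occupied block with conditional probability at most $2sb/n$. So at least $s/4$ such collisions occur with probability at most $2^s(2sb/n)^{s/4}$. The probability that this happens in all eight partitions for some support is at most
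$$\sum_{1\le s\le\alpha n}\left(\frac{en}s\right)^s2^{8s}\left(\frac{2sb}n\right)^{2s}\le\sum_{s\ge1}\left(\frac e{32}\right)^s<\frac1{10}.$$
Otherwise, each such support meets at least $s/2$ blocks of some partition exactly once. Then $\|Gv\|^2\ge s/2$.

Now let $v\in\mathcal D$ have support size $s>\alpha n$. By Chernoff's bound, $T$ meets the support in fewer than $s/(2b)$ places with probability at most $e^{-\alpha n/(8b)}$. A union bound over $\mathcal D$, together with $\Pr(|T|>2n/b)\le e^{-n/(3b)}$, finishes the proof. ∎

### B.2 Proof of Lemma 4.1

*Step 1. Parameters.* Choose $b$ with $(b+1)^{8/b}2^{2/b}\le2^\nu$. Then choose $\delta$, the reciprocal of an integer, with $\delta\log(e/\delta)\le\alpha/(16b)$. Add $O(1)$ unused variables so that $b$ and $1/\delta$ divide $n$. Put
$$d=\delta n,\qquad M=\lceil64e/\delta\rceil,\qquad Q=\lceil Mn/\gamma\rceil.$$

Apply Lemma B.1 with $F(\xi)$ equal to $Q$ times the number of clauses that $\xi$ falsifies. Let $\xi^\star$ be the lexicographically first minimizer of $\Phi$. If the formula is satisfiable, then $\Phi(\xi^\star)<Mn$, so $\xi^\star$ falsifies fewer than $\gamma$ clauses.

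Draw $G$ independently of $\omega$. With probability at least $3/8$, the conclusion of Lemma B.2 holds for $\mathcal D=\mathcal N-\xi^\star$.

*Step 2. A linear system.* Use real variables $\xi_1,\dots,\xi_n$, and three more variables $o_j,o_j',o_j''$ for each clause $j$. There are $n'\le(1+D)n$ variables in all. Write the literals of clause $j$ as $l_{j1},l_{j2},l_{j3}$, each of the form $\xi_i$ or $1-\xi_i$. Let $\mathcal A\subseteq\mathbb R^{n'}$ be the solution set of
$$l_{j1}+l_{j2}+l_{j3}+3=4o_j+2o_j'+o_j''\quad\text{for all }j,\tag{8}$$
$$Q\sum_j(1-o_j)+\langle\omega,\xi\rangle=\Phi_0,\qquad G\xi=g_0.\tag{9}$$
Every Boolean assignment has a unique Boolean extension satisfying (8). In it, $o_j$ indicates whether clause $j$ is satisfied.

The algorithm guesses $\Phi_0\in\{0,\dots,Mn-1\}$ and $g_0\in\{0,\dots,b\}^{8n/b}\times\{0,1\}^T$ uniformly. Given the event in Step 1, with probability at least $2^{-\nu n}/(Mn)$ it obtains $\Phi_0=\Phi(\xi^\star)$ and $g_0=G\xi^\star$. Assume this from now on. The extension $p^\star$ of $\xi^\star$ then lies in $\mathcal A$.

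*Step 3. Stability of the system.* Let $p\in\mathcal A$ and $q\in\{0,1\}^{n'}$, and put $r=\|p-q\|$. We claim that $\|p-p^\star\|=O(Q)\,r$. Set $r_0=d/(25DQ\sqrt{n'})$.

If $r>r_0$, then $\|p-p^\star\|\le r+\sqrt{n'}\le(1+25DQn'/d)\,r$, as claimed.

Suppose $r\le r_0$, and let $\xi$ be the assignment part of $q$. Call a clause *bad* if $q$ violates its equation (8). The residual is then a nonzero integer. The squares of the six coefficients in (8) sum to $24$, and each variable occurs at most $D$ times. By Cauchy–Schwarz, at most $24Dr^2$ clauses are bad.

The first equation in (9) has a coefficient vector of norm at most $Q\sqrt{n'}$. Correcting $o_j$ on a bad clause changes its left side by at most $Q$. Since $r\le\sqrt{n'}$,
$$\Phi(\xi)-\Phi(\xi^\star)\le Q\sqrt{n'}\,r+24DQr^2\le25DQ\sqrt{n'}\,r\le d.$$
Thus $\xi\in\mathcal N$. Lemma B.2 and the second equation in (9) give
$$\|\xi-\xi^\star\|^2\le2b\|G\xi-g_0\|^2\le18b^2r^2.$$

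The auxiliary bits of $q$ and $p^\star$ can differ only on bad clauses and on clauses containing a variable where $\xi$ and $\xi^\star$ differ. Hence
$$\|q-p^\star\|^2\le18(1+3D)b^2r^2+72Dr^2.$$
The triangle inequality proves the claim.

*Step 4. Passing to a subspace.* Put $N=2n'$ and output
$$\mathcal U=\operatorname{span}\{(2p-\mathbf 1,\mathbf 1):p\in\mathcal A\}.$$
Gaussian elimination computes $\mathcal U$ and $\Pi$ in polynomial time. Let $z=(2p^\star-\mathbf 1,\mathbf 1)$.

Take $a\in\mathcal U$ at distance $r$ from $\{\pm1\}^N$. Its last $n'$ coordinates share a value $\tau$. After negating $a$ if necessary, $\tau\ge0$, and so $|1-\tau|\sqrt{n'}\le r$.

The vector $a'=a+(1-\tau)z$ satisfies $\|a-a'\|\le\sqrt2r$. It lies in $\mathcal U$ and ends in ones, so it equals $(2p-\mathbf 1,\mathbf 1)$ for some $p\in\mathcal A$. Its distance from $\{\pm1\}^N$ is at most $(1+\sqrt2)r$. Step 3 gives $\|a'-z\|=O(Q)r$. Therefore $\|a-z\|=O(Q)r=O(n/\gamma)r$. ∎

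### B.3 Proof of Theorem 4.2

Apply Lemma 4.1 with $\nu=\delta_0/2$ and the gap $\gamma$ from the hypothesis. This gives $K=O(1)$ under Gap-ETH and $K=O(N)$ under ETH. The constant $c$ is chosen in Step 3.

*Step 1. Small risk reveals $z$.* For a predictor $h$, put
$$\bar h(x)=h(+1|x)-h(-1|x),\qquad\hat z_k=\tfrac12(\bar h(x_k)-\bar h(-x_k))\in[-1,1].$$
Call $h$ *accurate* if $z_k\hat z_k\le0$ for fewer than $cN$ indices. We show that every inaccurate $h$ satisfies (a)–(c).

If $\beta=\tanh\lambda$, then $\mathcal E_{\rm ce}(h)$ is the expected KL divergence between the true conditional law and $h$. The inequalities of Pinsker and Jensen give
$$\mathcal E_{\rm ce}(h)\ge\tfrac12\mathbb E(\beta\langle z,x\rangle-\bar h(x))^2\ge\tfrac12\operatorname{avg}(\beta z_k-\hat z_k)^2\ge c\beta^2/2.$$
This is (a). For every $\beta$,
$$R(h)\ge\tfrac12-\tfrac\beta2\operatorname{avg}z_k\hat z_k\ge\tfrac12-\tfrac\beta2(1-c).$$
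The best constrained model has risk $\frac12-\frac\beta2\tanh\lambda$. For $\lambda\ge\lambda_0$ we have $1-\tanh\lambda\le2e^{-\lambda}\le c/4$, which gives (b). If also $\beta=1$, then $R(h)\ge c/2$ while $R(W^\star)\le2e^{-\lambda}\le c/4$, which gives (c).

*Step 2. Replacing labels by coins.* Call a run *successful* if it respects both budgets and outputs an accurate predictor. This event depends only on the learner's coins and the first $m=\lfloor cN/\beta^2\rfloor$ examples.

Let $P$ be their true law, and let $P_0$ be their law when the labels are fair coins. The likelihood ratio is $\prod_{i\le m}(1+\beta y_i\langle z,x_i\rangle)$. Its second moment under $P_0$ is $(1+\beta^2)^m\le e^{cN}$. By Cauchy–Schwarz,
$$P_0(\text{success})\ge e^{-cN}P(\text{success})^2.\tag{10}$$

*Step 3. Solving the gap problem.* Suppose the theorem fails for some learner. By Step 1, for all large $N$, every $K$-stable pair produced by Lemma 4.1 admits a value of $\beta$ and an advice string with $P(\text{success})>2^{-cN}$. Given a formula, perform the following trial.

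1. Generate $\mathcal U$ by Lemma 4.1, and guess the advice string.
2. Run the learner for at most $2^{cN}$ steps, supplying points $sx_k$ with fair-coin labels.
3. If it outputs a predictor, enumerate all sign vectors within Hamming distance $cN$ of $\operatorname{sign}(\hat z)$, breaking ties arbitrarily.
4. Accept if one of them encodes an assignment that falsifies fewer than $\gamma$ clauses.

The trial uses neither $z$ nor $\beta$. It never accepts a no-instance, and it takes time $\mathrm{poly}(n)\,(2^{O(cN)}+(e/c)^{cN})$. By (10), it accepts a satisfiable formula with probability at least
$$\Omega(2^{-\nu n}/n)\cdot2^{-cN}\cdot e^{-cN}2^{-2cN}.$$

Repetition therefore solves the gap problem in time $\mathrm{poly}(n)\,2^{\nu n+O(c\log(1/c))N}$. Recall that $\nu=\delta_0/2$ and $N\le2(1+D)n+O(1)$. For small enough $c$, depending only on $D$ and $\delta_0$, this contradicts the hypothesis. ∎

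### B.4 Proof of Corollary 4.3

Take $\lambda=1$, $\beta=\tanh1$, $m=\lfloor cN\rfloor$ and $m_U=\lceil\rho^2m\rceil$. Then $B^2=2N$. The proof of Theorem 3.5 applies to all $\eta$-minimizers simultaneously. So the worst of them has expected excess cross-entropy $O(1/m+K^2/(c\rho)+\eta)$.

For large $\rho$, small $\eta$ and large $N$, this is below $c\beta^2/8$. By Markov's inequality, an optimizer that succeeds with probability $2/3$ yields $\mathcal E_{\rm ce}<c\beta^2/2$ with probability at least $5/12$. If it ran in time $2^{cN/2}$, this would contradict Theorem 4.2(a). ∎

## C. Proofs from Section 5

### C.1 Proof of Proposition 5.1

(a) The on-training loss is $\log(1+e^{-y\langle w_{+1}-w_{-1},x\rangle})$, which is convex and $\sqrt2$-Lipschitz in $W$. For a convex $L$-Lipschitz loss on a ball of radius $B$, averaged projected stochastic gradient descent has expected excess risk at most $BL/\sqrt m$ (Shalev-Shwartz & Ben-David, 2014, Chapter 14).

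(b) Let $\hat v=\frac1m\sum_iy_ix_i$. Its mean is $v=\beta z/N$, and $\mathbb E\|\hat v-v\|^2\le1/m$. Put $a=\lambda\sqrt N\,\hat v/\|\hat v\|$, or $a=0$ if $\hat v=0$, and output $(a,-a,0)^\infty$. Since $\langle\hat v,\lambda z-a\rangle\le0$,
$$\beta\lambda\theta=\langle v,\lambda z-a\rangle\le2\lambda\sqrt N\,\|v-\hat v\|=\sqrt2B\,\|v-\hat v\|.$$
Take expectations and apply (6). ∎

### C.2 Proof of Corollary 5.2

Use the $O(N)$-stable pairs of Theorem 4.2 with $\lambda=1/\sqrt{2N}$, $\beta=\tanh\lambda$ and $m=\lfloor2cN^2\rfloor$. Then $B=1$ and $A=4K^2N^2=O(m^2)$.

Theorem 3.5 with $\rho=A$ and $m_U=\lceil A^2m\rceil$ gives the first claim. Proposition 5.1(a) gives the second. Finally, $m\le cN/\beta^2$, $N\asymp\sqrt m$ and $\beta^2\asymp1/\sqrt m$, so Theorem 4.2(a) gives the third. ∎
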